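# An Exponential Advantage for Power Mean Backups in Deterministic Tree Search with an Unreliable Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Monte-Carlo Tree Search (MCTS) guided by an imperfect value estimate, or critic, and the Power-UCT algorithm, which backs up values with a power mean of order $p$. The power mean was proposed as a compromise between the average and the maximum. We prove that it can be exponentially faster than both.

Our setting is a deterministic $K$-ary tree with one goal of payoff $1$ at depth $D$, and all other payoffs at most a constant $\rho\in(1/K,1)$. Independently at each state, the critic is arbitrarily wrong with probability at most $q$. Each node keeps its own evaluation in its backup. For $q=\exp(-(1+\varepsilon)\sqrt{\ln K\ln D})$, suitably tuned Power-UCT reaches the goal of every such tree in $D^{1+o(1)}$ simulations with high probability. On some of these trees, average and maximum backups need $\exp(D^{1-o(1)})$ simulations for every exploration constant. The error threshold is sharp: with $1-\varepsilon$ in place of $1+\varepsilon$, every power mean needs exponential time in the worst case. With an exact critic and a fixed exploration constant, the worst-case time falls from a tower of exponentials to $O(D\ln D)$ as $p$ crosses $(1\pm\varepsilon)\ln\ln D/\ln(1/\rho)$.

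## 1 Introduction

MCTS is used on trees far too large to enumerate. It evaluates a small part of the tree with a critic, such as a value network, and passes the evaluations towards the root with a backup operator. The two classical operators have opposite defects [Coulom, 2006]. The average, used by UCT [Kocsis and Szepesvári, 2006], dilutes a good line of play among the poor ones tried around it. The maximum lets one wrong evaluation set the value of a whole subtree. Dam et al. [2020] proposed Power-UCT, which interpolates between the two with a power mean. They found experimentally that intermediate orders $p$ work best, and left a justified choice of $p$ to future work.

Later theory has not explained this finding. It gives the power mean the same convergence rate as the average, for a fixed tree and a budget tending to infinity [Dam et al., 2024].

In this paper, we study budgets that are polynomial in the depth. We consider deterministic trees whose optimal value is $1$ and whose suboptimal actions lose at least a constant, together with critics that err independently across states. In this setting the backup decides whether the search takes almost linear or exponential time. Our *contribution* is threefold:

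1. We give conditions under which Power-UCT, with its original logarithmic bonus, rarely leaves the optimal paths by any one action. The bound is finite-time and does not depend on the depth or size of the tree. When the goal is unique and the critic gives sparse clues, the resulting search time is nearly optimal among all tree-growing algorithms.
2. On trees with a unique goal, we separate the power mean exponentially from both the average and the maximum, whatever their exploration constants. The separation holds for rare arbitrary errors and for Gaussian noise, at noise levels that decrease slowly with the depth.
3. On the same trees, we determine to first order how large $p$ must be, and the exponent of the largest error rate that can be tolerated. No other generalized mean with a convex generator improves this exponent.

We first discuss related work and background. We then describe the algorithm and the model, and state the results. All proofs are in the Appendix. The paper is theoretical and reports no experiments.

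## 2 Related Work

Coulom [2006] and Khandelwal et al. [2016] compare backup operators empirically. The convergence analysis of Dam et al. [2020] follows that of UCT, whose concentration argument has a gap [Shah et al., 2022]. We use none of its theorems. With a polynomial bonus, Shah et al. [2022] prove an $O(n^{-1/2})$ error bound for the average. Dam et al. [2024] prove the same rate for power means, and this line of work extends to continuous actions [Dam, 2025] and to graphs [Tran et al., 2026]. These results allow stochastic transitions, which ours do not. However, they give no search time polynomial in the depth.

Coquelin and Munos [2007] and Orseau and Munos [2024] show that UCT can need a tower of exponentials on a deceptive chain without a critic. Our lower bounds borrow their method of reading the selection inequalities along one successful simulation. Ramanujan et al. [2010] observe that averaging makes early errors costly to undo. Nguyen and Ramanujan [2024] show that strongly exploring UCT can fail in games even with a perfect heuristic.

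Other work considers related models outside UCT. Orseau et al. [2024] use clue nodes to speed up Levin tree search, and we adopt their word *clue*. Finding a path from noisy observations is the subject of sequential decoding [Fano, 1963], and Arias-Castro et al. [2008] study its detection. Sequential decoding adds up evidence along paths and tolerates constant noise. Our question is what the backup operator alone can achieve within UCT.

## 3 Background

This section recalls MCTS, the UCT selection rule and generalized means.

### 3.1 Monte-Carlo Tree Search

A problem is a finite rooted tree of states. Each nonterminal state has $K\ge2$ children, one for each action. Each terminal state has a payoff in $[0,1]$. The optimal value $V^*(s)$ is the largest payoff in the subtree of $s$.

A critic assigns to each state an evaluation $X(s)\in[0,1]$, equal to the payoff if $s$ is terminal. A *simulation* descends from the root until it meets an unvisited or terminal state, and returns the evaluation of that state. We write $N(s)$ for the number of simulations that have reached $s$, and $V(s)$ for the current value estimate.

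### 3.2 Upper Confidence Bound for Trees

At a visited nonterminal state $s$, a simulation moves to an unvisited child if there is one. Otherwise it moves to a child $s'$ maximizing the UCB1 index [Auer et al., 2002]

$$V(s')+C\sqrt{\frac{\ln N(s)}{N(s')}},\tag{1}$$

where $C>0$ is the exploration constant. Ties may be broken by any rule that does not use unseen evaluations. Whenever (1) is used we have $N(s)\ge3$, so $\ln N(s)\ge1$.

### 3.3 Power Mean

**Definition 1.** Let $f$ be continuous, strictly increasing and convex on $[0,1]$. The *generalized mean* of $x_1,\dots,x_n$ with generator $f$ is $f^{-1}(\frac1n\sum_i f(x_i))$. The *power mean* of order $p\ge1$ has generator $x^p$.

The order $p=1$ gives the average, and the limit $p=\infty$ gives the maximum.

## 4 Power Mean Backup with an Unreliable Critic

### 4.1 Power-UCT

At a visited nonterminal state, the backup is

$$V(s)=\left(\frac{X(s)^p+\sum_{s'}N(s')V(s')^p}{N(s)}\right)^{1/p},\tag{2}$$

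with the sum over the visited children. The pseudocode of Dam et al. [2020] does not specify where the evaluation of a new node is stored. We keep it as one term of the mean, so that $p=1$ is exactly UCT. Our upper bounds rely on this convention.

Unrolling (2) shows that $V(s)$ is the power mean of the evaluations returned by all simulations through $s$. This gives the following implementation.

**Algorithm 1: one simulation of Power-UCT** (initially $N=S=0$)

```
procedure SIMULATE(s)
    if s is terminal or N(s) = 0 then x ← X(s)
    else
        s' ← an unvisited child of s, or else a maximizer of (1)
        x  ← SIMULATE(s')
    N(s) ← N(s) + 1;   S(s) ← S(s) + x^p
    V(s) ← (S(s) / N(s))^(1/p)
    return x
```

Any generalized mean can be used in the same way. We compare with two versions of the maximum. The first, $p=\infty$, takes the largest evaluation seen in the subtree. The second, the *Bellman maximum*, discards $X(s)$ once all children are visited and sets $V(s)=\max_{s'}V(s')$.

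### 4.2 Trees and Critics

A state is *winning* if $V^*(s)=1$, and *lost* otherwise. A *mistake* is a lost child of a winning state. Fix $\rho\in(0,1)$.

**Assumption 1.** The root is winning, and $V^*(s)\le\rho$ for every lost state $s$.

**Assumption 2.** The evaluations of different states are independent, and $\Pr(X(s)>\rho)\le q$ for every lost state $s$.

The values of lost states are otherwise arbitrary, so they may be deceptive. Each state has a single evaluation, so errors cannot be removed by resampling.

**Definition 2.** Fix $\alpha\in(0,1]$. A *clue* is a winning state with $X(s)\ge\alpha$. A winning state is *$k$-guided* if its subtree contains a clue within distance $k$, possibly the state itself. The critic has *error rate $q$* if Assumption 2 holds and each winning state fails to be a clue with probability at most $q$.

An *instance of depth $D$* is a tree and a critic satisfying both assumptions, with exactly one terminal state of payoff $1$. This state is the *goal*, and it lies at depth $D$. Other branches may be longer. The *search time* is the number of simulations needed to reach the goal.

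## 5 Theoretical Analysis

Our main results are Theorems 5 and 6, which locate the boundary between almost linear and exponential search time. We start with Theorem 1, a bound on the visits to any mistake. Theorem 2 shows that this bound is nearly optimal for sparse clues. Theorem 3 treats exact critics, and Theorem 4 treats the average and the maximum. Theorem 7 carries the separation over to Gaussian noise.

**Theorem 1 (Visits to Mistakes).** *Let Assumptions 1 and 2 hold. Fix a budget $T\ge3$, an integer $k\ge0$, $\delta\in(0,1)$, $p\in[1,\infty)$ and $C\ge\max(1,6kK^{k/2})$. Put*

$$\Lambda=\ln\frac T\delta,\qquad A=\frac{(K+1)(k+1)\,p\,C\Lambda}{\rho},\qquad L=\lceil64\Lambda A^2\alpha^{-2p}\rceil,$$

*and suppose that*

$$\rho^p+q\le\frac{\alpha^{2p}}{128A^2}.\tag{3}$$

*With probability at least $1-\delta-\delta'$, Power-UCT visits no mistake more than $L$ times in the first $T$ simulations. Here $\delta'$ is the probability that these simulations visit a winning state that is not $k$-guided.*

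*If the critic has error rate $q$, then $\delta'\le Tq^{k+1}$. On an instance of depth $D$ we then also have $\delta'\le Dq^{k+1}$.*

Theorem 1 allows any number of optimal paths. On its event, the most visited child of the root is optimal at every time from $KL+2$ to $T$. On an instance of depth $D$, each simulation before the goal is reached either visits a new winning state or passes through one of $(K-1)D$ mistakes. Hence

$$\text{search time}\le D+(K-1)DL+1\le KDL,\qquad\text{provided }KDL\le T.\tag{4}$$

*Proof (Sketch).* Choose a level $\theta>\rho$, and credit each evaluation with $X^p-\theta^p$. If winning states have index at least $\theta$, a mistake is selected again only while its own index is at least $\theta$. Its total credit is then only slightly negative, whatever errors it contains. A wrong high evaluation attracts extra visits, but it supplies almost all the credit that they consume. One true clue therefore outweighs all nearby mistakes, and this keeps the indices of winning states at least $\theta$. ∎

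From now on $K$, $\rho$ and $\varepsilon\in(0,1)$ are fixed, $\alpha=1$ unless stated otherwise, and $D\to\infty$. "With high probability" means with probability $1-o(1)$. The parameters $p$, $q$ and $C$ may depend on $D$ unless they are declared fixed.

**Theorem 2 (Sparse Clues).** *Consider instances of depth $D$ in which every winning state is $k$-guided, and let $R=k+\ln D$.*

*(a) There is a constant $c>0$ such that, if $q\le cK^{-k}R^{-8}$, Power-UCT with some $p=O(k+\ln\ln D)$ and some $C$ has search time $O(DK^kR^9)$ with probability at least $1-1/D$.*

*(b) Let $h=D/(k+1)$ be an integer. Take any algorithm that evaluates states one at a time, each after its parent. Even for $q=0$, on some instance it needs at least $hK^{k+1}/4$ evaluations with probability at least $1-e^{-h/8}$. If $q\ge2K^{-(k+1)}$, on some instance it reaches the goal within $T$ evaluations with probability at most $T2^{-h}$.*

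Both the time and the error tolerance of Power-UCT are thus optimal up to powers of $k+\ln D$. We next show that the order matters even if the critic never errs.

**Theorem 3 (Exact Critic).** *Let $X=V^*$, let $C>0$ be fixed, and put $p_0=\ln\ln D/\ln(1/\rho)$.*

*(a) If $(1+\varepsilon)p_0\le p<\infty$, the search time is $O(D\ln D)$ on every instance.*

*(b) If $1\le p\le(1-\varepsilon)p_0$, the search time on some instance is at least a tower of exponentials of height $D/2-O(\ln D)$.*

Tuning $C$ does not rescue either end of the family.

**Theorem 4 (Average and Maximum).** *Let $\rho>1/K$ and $qD\to\infty$. There is one instance with error rate $q$ on which, for every $C>0$, the search time is with high probability*

- *at least $e^{\Omega(D)}$ for the average and for the Bellman maximum;*
- *at least $e^{\Omega(qD)}$ for $p=\infty$.*

*The same holds if (1) is replaced by any function of $V(s')$, $N(s')$ and $N(s)$ that is nondecreasing in $V(s')$ and strictly decreasing in $N(s')$.*

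The last sentence covers the polynomial bonuses of Shah et al. [2022] and Dam et al. [2024].

At error rate $q$, the path to the goal can contain a run of about

$$\kappa=\frac{\ln D}{\ln(1/q)}$$

consecutive errors. Crossing such a run costs about $K^\kappa$ simulations. This quantity determines the boundary.

**Theorem 5 (Phase Boundary).** *Suppose that $q\to0$ and $\kappa/\ln\ln D\to\infty$. Consider instances of depth $D$ with error rate $q$.*

*(a) Let $\max(\rho^p,q)\le K^{-(1+\varepsilon)\kappa}$ and $p\le\ln D$. Take $C=6kK^{k/2}$ with $k=\lceil\kappa\rceil$. On every instance, the search time is at most $DK^{(1+o(1))\kappa}=D^{1+o(1)}$ with high probability.*

*(b) Let $\rho^p\ge K^{-(1-\varepsilon)\kappa}$. There is an instance on which, for every $C>0$, the search time is at least $e^{\Omega(D)}$ with high probability.*

*(c) Let $q\ge K^{-(1-\varepsilon)\kappa}$. Then the conclusion of (b) holds for every generalized mean of Definition 1.*

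In this regime, when $q$ meets the condition in (a), the smallest useful order is

$$p^*=(1+o(1))\,\frac{\ln K\,\ln D}{\ln(1/q)\,\ln(1/\rho)}.$$

The simple rule $p=\ln q/\ln\rho$ then always satisfies (a). Solving $q=K^{-\kappa}$ gives the critical error rate.

**Theorem 6 (Exponential Separation).** *Let $\rho>1/K$, and put*

$$q_{\rm lo}=e^{-(1+\varepsilon)\sqrt{\ln K\ln D}},\qquad q_{\rm hi}=e^{-(1-\varepsilon)\sqrt{\ln K\ln D}}.$$

*Each of the following bounds holds with high probability.*

*(a) With $p=\ln q_{\rm lo}/\ln\rho$ and a suitable $C$, Power-UCT has search time $D^{1+o(1)}$ on every instance with error rate $q_{\rm lo}$.*

*(b) On one such instance, the average and both maxima have search time at least $\exp(D^{1-o(1)})$, for every $C$.*

*(c) On some instance with error rate $q_{\rm hi}$, every generalized mean of Definition 1 has search time at least $e^{\Omega(D)}$, for every $C$.*

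Finally, the separation does not require specially placed errors.

**Theorem 7 (Gaussian Noise).** *Fix $0<\Delta<1-1/K$. Consider trees with a unique goal at depth $D$ whose lost states have value at most $1-\Delta$. At each nonterminal state, let $X(s)$ be $V^*(s)+\sigma\xi_s$ clipped to $[0,1]$, where the $\xi_s$ are independent standard Gaussians.*

*There is a constant $a>0$ such that, for $\sigma^2=a/\sqrt{\ln D}$, the following bounds hold with high probability. Power-UCT with some $p=\Theta(\sqrt{\ln D})$ and some $C$ has search time $D^{1+o(1)}$ on every such tree. On one such tree, $p=1$ and $p=\infty$ have search time at least $\exp(D^{1-o(1)})$, for every $C$.*

## 6 Conclusion

In deterministic goal-directed trees with a constant gap and independent critic errors, the power mean can be exponentially faster than both operators between which it interpolates. A large order preserves a clue among many poor evaluations. A finite order lets further visits dilute a false one. We located the smallest order and the largest error rate at which these two effects give almost linear search time.

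Several questions remain. Our upper bounds do not cover stochastic transitions, trees without a gap, or correlated errors. They use values of $p$ and $C$ chosen from the problem parameters, with constants that we have not optimized. We also have not determined the largest finite order that works.

## A Appendix

### A.1 Upper Bounds

We first show that small subtrees are explored almost breadth first.

**Lemma 1.** *Let $k\ge1$ and $C\ge6kK^{k/2}$. If a descendant of $s$ within distance $k$ is unvisited, then $N(s)\le8K^k$.*

*Proof.* Let $\eta=1/(2k)$ and $K'=K/(1-\eta)^2$. Suppose that a child $v'$ of a state $v$ has $N(v')\le y$, where $y\le8K^k\le(\eta C)^2$.

Take another child with $m+1\ge2$ visits. Its last selection used (1), with $c=C\sqrt{\ln N(v)}\ge C$ at that time. Since values lie in $[0,1]$, we get $1+c/\sqrt m\ge c/\sqrt y$. Thus
$$\frac1{\sqrt m}\ge\frac1{\sqrt y}-\frac1C\ge\frac{1-\eta}{\sqrt y}.$$
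Every other child therefore has at most $1+y/(1-\eta)^2$ visits, and $N(v)\le K'(y+1)$.

Apply this upwards from the unvisited descendant, starting with $y=0$. After $j\le k$ steps the bound is $K'+\dots+K'^j\le2K'^k\le8K^k$, because $(1-\eta)^k\ge1/2$. In particular, the condition on $y$ holds at every step. ∎

The next lemma holds on each run separately and involves no probability.

**Lemma 2.** *Let $T\ge3$, $k\ge0$, $C\ge6kK^{k/2}$ and $\theta\in(0,1)$, and let $L\ge8K^k$ be an integer. Put*

$$\bar c=C\sqrt{\ln T},\qquad d=\theta^p+p\theta^{p-1}\bar c\sqrt L,$$

*and assume $(K+1)(k+1)d\le\alpha^p$. Suppose that during the first $T$ simulations*

1. *every visited winning state is $k$-guided;*
2. *every mistake $b$ with $N(b)=L$ has $V(b)<\theta-\bar c/\sqrt L$.*

*Then no mistake is visited more than $L$ times in these simulations.*

*Proof.* Define $\Phi(s)=S(s)-\theta^pN(s)$. This is the sum of $X^p-\theta^p$ over the simulations through $s$. For a visited state, $\Phi(s)\ge0$ is equivalent to $V(s)\ge\theta$. We prove two claims about the tree after $t\le T$ simulations.

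- $\mathrm A(t)$: every mistake $b$ has $N(b)\le L$ and $\Phi(b)\ge-d$.
- $\mathrm B(t)$: every visited winning state $s$ has $\Phi(s)\ge0$, or else $k\ge1$ and $N(s)\le8K^k$.

In the second case of $\mathrm B(t)$ we have $\bar c\sqrt L\ge8K^k$, so $\Phi(s)\ge-8K^k\theta^p\ge-d$. Both cases therefore give $\Phi(s)\ge-d$. Claim $\mathrm A(0)$ is trivial.

*$\mathrm A(t)$ implies $\mathrm B(t)$.* We use induction from the leaves upwards. Let $s$ be visited and winning, and let $w$ be a clue in its subtree within distance $k$. If $w$ is unvisited, then $k\ge1$ and Lemma 1 applies.

Otherwise, consider the path from $s$ to $w$. It has at most $k+1$ states, all winning. The simulations that end on this path contribute at least $\alpha^p-(k+1)\theta^p$ to $\Phi(s)$. This remains true if $w$ is terminal, since each repeated visit adds $1-\theta^p>0$.

Every other simulation through $s$ enters one of at most $K(k+1)$ children lying off the path. Each such child is a mistake or a winning state strictly below $s$, so it has $\Phi\ge-d$. Hence
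$$\Phi(s)\ge\alpha^p-(K+1)(k+1)d\ge0.$$

*$\mathrm A(t)$ and $\mathrm B(t)$ imply $\mathrm A(t+1)$.* Suppose simulation $t+1$ enters a mistake $b$ with $m$ earlier visits. If $m=0$, then afterwards $N(b)=1$ and $\Phi(b)\ge-\theta^p$.

If $m\ge1$, then $b$ was preferred under (1) to a visited winning sibling. By $\mathrm B(t)$, that sibling has value at least $\theta$, or bonus at least $C/\sqrt{8K^k}\ge1$. Therefore $V(b)\ge\theta-\bar c/\sqrt m$. Hypothesis 2 excludes $m=L$, so $m+1\le L$. By convexity of $x^p$, before the simulation
$$\Phi(b)=m\,(V(b)^p-\theta^p)\ge m\,p\theta^{p-1}(V(b)-\theta)\ge-p\theta^{p-1}\bar c\sqrt L.$$
The simulation lowers $\Phi(b)$ by at most $\theta^p$, which proves $\mathrm A(t+1)$. ∎

**Proof of Theorem 1.** Put $\tau=\alpha^{2p}/(16A^2)$, $\theta=\tau^{1/p}$ and $\mu=\rho^p+q$. Condition (3) says $\mu\le\tau/8$, so $\rho<\theta<1$. Also $L=\lceil4\Lambda/\tau\rceil\le5\Lambda/\tau$, $L\ge64C^2\ge8K^k$ and $\bar c\le C\sqrt\Lambda$. It follows that
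$$d\le\tau+\frac{\sqrt5\,pC\Lambda\sqrt\tau}{\rho},\qquad (K+1)(k+1)d\le(1+\sqrt5)A\sqrt\tau\le\alpha^p.$$

Hypothesis 1 of Lemma 2 fails with probability $\delta'$. For hypothesis 2, let $b$ be the $i$-th mistake visited. A simulation through $b$ ends at a lost state that is new or terminal. Given the past, its evaluation satisfies $\mathbb E X^p\le\mu$, and so $\mathbb E e^{X^p}\le e^{(e-1)\mu}$.

Thus $\exp(S(b)-(e-1)\mu N(b))$ is a supermartingale starting at $1$. The probability that $N(b)$ reaches $L$ with $S(b)\ge\tau L/2$ is at most
$$e^{(e-1)\mu L-\tau L/2}\le e^{-\tau L/4}\le\delta/T.$$
By a union bound over $i\le T$, with probability at least $1-\delta$ every mistake with $L$ visits has $V(b)^p<\tau/2$.

Since $p\bar c/(\theta\sqrt L)\le1/8$, Bernoulli's inequality gives $(\theta-\bar c/\sqrt L)^p\ge\tau/2$. Hypothesis 2 follows, and Lemma 2 gives the bound.

It remains to bound $\delta'$. From each winning state, fix a downward path of winning states ending at a terminal state. Terminal winning states are clues. So a state that is not $k$-guided starts $k+1$ consecutive nonterminal states that are not clues, an event of probability at most $q^{k+1}$. This event is independent of the evaluations that lead to the first visit of the state. A union bound over the $T$ simulations, or over the $D$ nonterminal winning states, finishes the proof. ∎

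**Proof of Theorem 2(a).** Take $T=(DK^k)^2$, $\delta=1/D$ and $C=\max(1,6kK^{k/2})$. Then $\delta'=0$, $\Lambda=O(R)$ and $A^2=O(K^kR^6p^2)$. If $p$ is a sufficiently large constant multiple of $k+\ln R$, then $\rho^p\le1/(256A^2)$ and $A^2=O(K^kR^8)$. So (3) holds when $c$ is small enough. We get $L=O(K^kR^9)$, and $KDL\le T$ for large $D$. Apply (4). ∎

**Proof of Theorem 3(a).** Use Lemma 2 with $k=0$, $T=D^2$ and $\theta=\rho^{(1+\varepsilon/2)/(1+\varepsilon)}>\rho$. Let $L$ be the least integer that is at least $8$ and exceeds $\bar c^2/(\theta-\rho)^2$, so that $L=O(\ln D)$.

Every winning state is a clue, and every mistake has value at most $\rho$. Both hypotheses therefore hold. For $p\ge(1+\varepsilon)p_0$,
$$d=O(p\theta^p\ln D)=O\big((\ln D)^{-\varepsilon/2}\ln\ln D\big)\to0.$$
The lemma applies for large $D$, and (4) gives the result. ∎

**Proof of Theorem 5(a).** Use Theorem 1 with $T=D^2$ and $\delta=1/D$. Since $\kappa/\ln\ln D\to\infty$, every fixed power of $\ln D$ is $K^{o(\kappa)}$. Hence $A^2$ and $L$ are both $K^{(1+o(1))\kappa}$, and (3) holds for large $D$. Moreover $\delta'\le Dq^{k+1}\le q\to0$. Finally $K^\kappa=D^{o(1)}$ because $q\to0$, so (4) applies. ∎

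### A.2 A Lower Bound for All Algorithms

**Proof of Theorem 2(b).** Put $\ell=k+1$. Take the complete tree of depth $D$, with a uniformly random goal and all other payoffs $0$. Call a state *marked* if its depth is a multiple of $\ell$. Marked winning states evaluate to $1$. Marked nonterminal lost states evaluate to $1$ with probability $q$. All remaining evaluations are $0$. Every winning state is $k$-guided, and it suffices to prove the bounds on average over the goal.

Let $q=0$. We may assume that the algorithm continues until it finds the goal. When a marked nonterminal winning state is first evaluated, the next one is uniform among $K^\ell$ unevaluated candidates. Only evaluations of these candidates give information about it. The number of candidates tried is therefore uniform on $\{1,\dots,K^\ell\}$, independently of the past. Hoeffding's inequality for the sum of these $h$ numbers gives the first bound.

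For the second bound we use a standard change of measure. Under a law $P_0$, let every marked nonterminal state below the root evaluate to $1$ independently with probability $q$, and let all payoffs be $0$. Given the goal $g$, the true law of the nonterminal evaluations is $P_0$ conditioned on an event of probability $q^{h-1}$. The payoff of $g$ does not affect the algorithm before $g$ is evaluated. So the success probability is at most
$$K^{-D}q^{-(h-1)}\sum_gP_0(g\text{ is among the first }T\text{ evaluations})\le T(qK^\ell)^{-h}\le T2^{-h}.\qquad∎$$

### A.3 Lower Bounds for Backups

The remaining instances share one shape. The winning states form a path $u_0,\dots,u_D$. The other children of $u_i$ are the *side states of level $i$*. Each is the root of a complete *side tree* of height $2^D$, all of whose payoffs equal a number $\rho_i$. The large height is needed only for Theorem 5(c). The critic is exact except where stated.

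We take $D$ to be a multiple of $12$. Otherwise, apply the construction to the first $12\lfloor D/12\rfloor$ levels.

Each proof singles out a simulation that must occur no later than the first visit to the goal. Counts and values are taken just before that simulation. Write $n_i=N(u_i)$ and $c_i=C\sqrt{\ln n_i}$. Both are nonincreasing in $i$, and the search time exceeds $n_0$.

**Lemma 3.** *Suppose that the simulation moves from $u_i$ to an already visited $u_{i+1}$. Then each side state $b$ of level $i$ has $m=N(b)\ge1$, and*

$$V(u_{i+1})+\frac{c_i}{\sqrt{n_{i+1}}}\ge V(b)+\frac{c_i}{\sqrt m}.\tag{5}$$

*For any backup with values in $[0,1]$, this implies:*

*(i) if $V(u_{i+1})\le V(b)$, then $m\ge n_{i+1}$;*

*(ii) if $V(u_{i+1})\le V(b)$, then $c_i^2\ge n_{i+1}(V(b)-V(u_{i+1}))^2$;*

*(iii) in all cases, $m\ge\frac14\min(n_{i+1},c_i^2)$.*

*Proof.* Unvisited children have priority, so the move used (1). This gives (5), from which (i) and (ii) are immediate. For (iii), note that $c_i/\sqrt m\le2\max(1,c_i/\sqrt{n_{i+1}})$. ∎

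**Proof of Theorem 3(b).** Put $r_i=\rho(1-i/D)^{1/p}$. Let $\rho_i=r_i$ for $i<D/2$, and $\rho_i=0$ otherwise. Consider the first simulation that reaches $u_D$.

For $D/2\le i<3D/4$ we have $n_{i+1}\ge D/4$. By (iii), for large $D$ the side trees of these levels have returned $Z\ge C^2D\ln(D/4)/16$ zeros.

Fix $i<D/2$, and sum $X^p-r_{i+1}^p$ over the simulations through $u_{i+1}$. Only winning states give positive terms, so the sum is at most $D-Z\rho^p/2$. This is negative for large $D$, since $\rho^p\ge(\ln D)^{-(1-\varepsilon)}$. Hence $V(u_{i+1})\le r_{i+1}$.

The side states of level $i$ have value $r_i\ge r_{i+1}+\rho/(pD)$. By (i) and (ii),
$$n_i\ge2n_{i+1},\qquad n_i\ge e^{n_{i+1}/\beta},\qquad\text{where }\beta=(CpD/\rho)^2.$$
Let $z_i=n_i/(2\beta)$. Going up from level $D/2$, the first inequality gives $z_i\ge\ln(2\beta)$ after $O(\ln D)$ levels. From then on, the second gives $z_i\ge e^{2z_{i+1}}/(2\beta)\ge e^{z_{i+1}}$. ∎

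**Proof of Theorem 4.** Put $h=D/3$ and
$$h_0=\left\lfloor\frac{h(K\rho-1)}{(K-1)\rho}\right\rfloor-1.$$
Then $h_0=\Omega(D)$ and $h_0\le h-2$. Let $\rho_i=\rho$ for $i<h_0$, and $\rho_i=0$ otherwise. Each $u_j$ with $h\le j<2h$ evaluates to $0$ with probability $q$. Each side state of level at least $2h$ evaluates to $1$ with probability $q$.

*Average.* Consider the first simulation that reaches $u_h$. All earlier evaluations are exact, and all side states of levels $h_0,\dots,h-2$ have been visited. For $i<h_0$, the sum of $X-\rho$ over the simulations through $u_{i+1}$ is at most
$$h(1-\rho)-(K-1)\rho(h-1-h_0)\le0.$$
So $V(u_{i+1})\le\rho$, and (i) gives $n_i\ge Kn_{i+1}$. Thus $n_0\ge K^{h_0}$.

*Bellman maximum.* With probability $1-(1-q)^h\to1$, some $u_j$ with $h\le j<2h$ evaluates to $0$. Consider the second simulation that reaches $u_j$. Every $u_i$ with $i<j$ has had all its children visited, and so has discarded its own evaluation. Since $V(u_j)=0$ and all visited side states have value at most $\rho$, we get $V(u_i)\le\rho$ for all $i\le j$. Again $n_0\ge K^{h_0}$.

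*Order $p=\infty$.* Consider the first simulation that reaches $u_D$. A side state that evaluates to $1$ keeps the value $1$. By (i), each level $i\le D-2$ containing such a state has $n_i\ge2n_{i+1}$. By Chernoff's bound there are at least $qD/4$ such levels with high probability.

Beyond the priority of unvisited children, these arguments use only (i), which holds for every index allowed in the theorem. ∎

**Proof of Theorem 5(b) and (c).** We first show that one run of errors forces heavy exploration at every level above it.

*The common construction.* Let $k=\lfloor(1-\varepsilon/2)\kappa\rfloor$ and $M=\rho^2K^{k-1}$. Divide the levels from $3D/4$ to $D-1$ into blocks of $k+1$ consecutive levels, ignoring any remainder. Let $\rho_i=\rho$ if $i<D/2$ or $i$ is the first level of a block, and $\rho_i=0$ otherwise. Each $u_i$ with $3D/4<i<D$ evaluates to $0$ with probability $q$.

Call the block starting at level $j$ *blind* if $u_{j+1},\dots,u_{j+k}$ all evaluate to $0$. Blocks are blind independently, with probability $q^k\ge D^{-1+\varepsilon/2}$. There are $\Omega(D/\ln D)$ blocks, so one is blind with high probability. Fix such a block, and consider the first simulation that reaches $u_{j+k+1}$.

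All simulations through $u_{j+1}$ have so far returned $0$. Applying (i) at levels $j+1,\dots,j+k-1$ gives $n_{j+1}\ge K^{k-1}$. Applying (ii) at level $j$ gives $c_j^2\ge M$. By monotonicity and (iii), for every $i\le j$ and every side state $b$ of level $i$,
$$c_i^2\ge M,\qquad n_{i+1}\ge M,\qquad N(b)\ge M/4.\tag{6}$$
In particular, the side trees of levels $D/2\le i<3D/4$ have returned $Z\ge DM/16$ zeros. Note also that
$$MK^{-(1-\varepsilon)\kappa}\ge\rho^2K^{\varepsilon\kappa/2-2},\tag{7}$$
and that the right side grows faster than any power of $\ln D$.

*Part (b).* For $i<D/2$, the sum of $X^p-\rho^p$ over the simulations through $u_{i+1}$ is at most $D-Z\rho^p$. By (7), this is negative for large $D$. So $V(u_{i+1})\le\rho$, and (i) gives $n_0\ge K^{D/2}$.

*Part (c).* Call the side trees of levels $i<D/2$ *upper*. In addition to the errors above, let each of their nonterminal states evaluate to $1$ with probability $q$. This does not affect the derivation of (6).

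We may assume $n_0\le2^D$. Then every earlier simulation that entered an upper tree ended at a new nonterminal state. Put $\omega=\sqrt{18\ln D/q}$. By (7), for large $D$,
$$\sqrt M\ge6\omega,\qquad qZ\ge D.$$

Let $s$ be one of $u_1,\dots,u_{D/2}$, or the root of an upper tree. List the simulations, among the first $2^D$, that pass through $s$ and end in an upper tree. Given the past, each returns $1$ with probability $q$. Extend the list with independent coins of bias $q$, and let $F_s(t)$ count the ones among its first $t$ entries. Chernoff's bound with Doob's maximal inequality gives
$$\Pr\Big(\max_{t\le n}|F_s(t)-qt|\ge y\Big)\le2e^{-y^2/(3qn)}\qquad(0\le y\le qn).$$
Apply this with $y=\sqrt{9qn\ln D}$ at each power of two $n\in[M/4,2^D]$, and take a union bound over these $n$ and the at most $KD$ states $s$. With probability $1-O(1/D)$,
$$|F_s(t)-qt|\le q\omega\sqrt n\qquad\text{for all }s,\text{ all }n\in[M/4,2^D]\text{ and all }t\le n.\tag{8}$$

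Let $f$ be the generator of the backup, and define
$$g(x)=f^{-1}\big((1-x)f(\rho)+xf(1)\big).$$
The function $g$ is increasing and concave, with values in $[0,1]$. Hence $g(x)/x$ is nonincreasing, and
$$g(x')-g(x)\le\frac{x'-x}{x}\qquad(0<x\le x'\le1).\tag{9}$$

Fix $i<D/2$ and a side state $b$ of level $i$. Write $m=N(b)$ and $n=n_{i+1}$. By (6) and (8),
$$V(b)\ge g(x),\qquad\text{where }x=q(1-\omega/\sqrt m)\ge q/2.$$
At most $n-Z$ simulations through $u_{i+1}$ ended in upper trees. So the number of simulations through $u_{i+1}$ that returned more than $\rho$ is at most
$$D+q(n-Z)+q\omega\sqrt n\le nx',\qquad\text{where }x'=q(1+\omega/\sqrt n)\le1.$$
Thus $V(u_{i+1})\le g(x')$, and (9) gives
$$V(u_{i+1})-V(b)\le2\omega\left(\frac1{\sqrt n}+\frac1{\sqrt m}\right).$$
Substituting into (5) yields $(c_i-2\omega)/\sqrt m\le(c_i+2\omega)/\sqrt n$. Since $c_i\ge6\omega$, we get $m\ge n/4$. This holds for every $i<D/2$, so $n_0\ge(5/4)^{D/2}$. ∎

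### A.4 The Separations

**Proof of Theorem 6.** For $q=q_{\rm lo}$ we have $q=K^{-(1+\varepsilon)^2\kappa}$, and for $q=q_{\rm hi}$ we have $q=K^{-(1-\varepsilon)^2\kappa}$. In both cases $\kappa=\Theta(\sqrt{\ln D})$, so Theorem 5 applies.

Part (a) follows from Theorem 5(a), because $\rho^p=q_{\rm lo}$ and $p=O(\sqrt{\ln D})$. Part (b) follows from Theorem 4, because $q_{\rm lo}D=D^{1-o(1)}$. Part (c) follows from Theorem 5(c). ∎

**Proof of Theorem 7.** *Upper bound.* Take $\alpha=1-\Delta/4$ and $\rho=1-3\Delta/4$, so that $\rho<\alpha^2$. The critic has error rate $q=\exp(-\Delta^2/(32\sigma^2))$. Use Theorem 1 with
$$T=D^2,\quad\delta=1/D,\quad k=\lceil\sqrt{\ln D}\rceil,\quad C=6kK^{k/2},\quad p=\frac{2k\ln K}{\ln(\alpha^2/\rho)}.$$
Then $A^2=K^{(1+o(1))k}$ and $\rho^p=\alpha^{2p}K^{-2k}$. If $a$ is small enough, $q\le\min(\rho^p,e^{-k})$. So (3) holds for large $D$, and $\delta'\le De^{-k(k+1)}\to0$. Since $L=e^{O(k)}=D^{o(1)}$, (4) gives the claim.

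*Lower bounds.* Use the tree of Section A.3 with $\rho_0=1-\Delta$ and $\rho_i=0$ for $i\ge1$. Consider the first simulation that reaches $u_D$.

Let $p=\infty$. Each side state evaluates to $1$ with probability at least $\Pr(\sigma\xi\ge1)=D^{-o(1)}$. As in the proof of Theorem 4, with high probability the count doubles at $D^{1-o(1)}$ levels.

Let $p=1$, and let $b$ be a side state of level $0$. The noise variables met by successive simulations through a fixed state are independent standard Gaussians. By the strong law, $\sup_n\frac1n\sum_{t\le n}|\xi_t|$ is finite, and its law does not depend on $D$. Clipping does not increase errors, and $\sigma\to0$. So with high probability $V(b)$ and $V(u_1)$ are at all times within $o(1)$ of the averages of the true values of the states evaluated.

For $b$ this average is $1-\Delta$. For $u_1$ it is at most $1/K+o(1)$, since there are $D-1$ ones and at least $(K-1)(D-2)$ zeros. By (ii),
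$$C^2\ln n_0=\Omega(n_1).$$
By (iii) and $c_i\ge C$, we have $n_i\ge n_{i+1}+\frac14\min(n_{i+1},C^2)$ for all $i\le D-2$. If $n_{D/2}\ge C^2$, then $n_1=\Omega(DC^2)$, and so $\ln n_0=\Omega(D)$. Otherwise the count grows by a factor of at least $5/4$ at each level from $D-2$ up to $D/2$, and again $n_0\ge e^{\Omega(D)}$. ∎
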